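# Packet Recovery by Eavesdroppers in Encoding-Based Privacy-Preserving Fusion Under Multiple Packet Dropouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Encoding-based privacy-preserving mechanisms (PPMs) subtract an exponentially weighted copy of the last acknowledged measurement from the current one and quantize the difference. Their protection rests on the packets that the user receives and the eavesdropper misses. This paper asks whether those packets stay secret. We consider a linear Gaussian plant that is stabilizable by its noise, with scalar sensors, i.i.d. dropouts and exact arithmetic. The eavesdropper has unlimited computing power and knows the encoder and the acknowledgments. For Lebesgue-almost every vector of weights, its equivocation rate is a maximum of Gaussian log-determinant rates over sensor subsets, up to an explicit error that vanishes with the quantization step. For almost all weights above an explicit threshold, it recovers exactly, after a finite random delay, every packet that the user received. For a small step $\delta$, the threshold is of order $\delta^{-q(p+q)/p}$, where $p$ is the interception probability and $q$ is the probability that only the user receives a packet. This order is sharp for vanishing equivocation rate. In contrast, one algebraic weight keeps the rate positive, however large that weight is. The conditions are evaluated for a three-tank system.

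## I. Introduction

Remote estimation over wireless links exposes sensor data to eavesdropping, and resource limits have motivated many lightweight alternatives to encryption [1]. One family of methods exploits the *critical event*, in which the user receives a packet and the eavesdropper does not.

Tsiamis, Gatsis and Pappas [2] send the difference between the current state and the last acknowledged state, propagated by the plant matrix. For unstable plants and real-valued packets, one critical event makes the eavesdropper's optimal error diverge. Building on [3], Huang, Liu and He [4] use a scalar weight $a_i>1$ and a probabilistic quantizer at each of several sensors. Their divergence analysis concerns an eavesdropper that runs the user's decoder with a corrupted reference. For a different encoder, [5] stresses the distinction between naive and better-informed eavesdroppers.

The mechanism of [4] has a feature absent from [2]. A missed packet is an integer, and an incorrect guess of that integer is amplified exponentially. Later packets may therefore expose the guess, unless errors in other missed packets compensate for it. This suggests a question that, to our knowledge, has not been studied: *does the PPM act as an erasure-correcting code for the wiretap channel?*

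We answer it in terms of Wyner's equivocation [6], for the model of Section II. The plant may be unstable.

1. For scalar sensors, we prove a lower bound on the equivocation rate for every weight vector and an upper bound for almost every one. For weights bounded away from one, their difference is at most of the order of the quantization step.
2. For almost all weights above an explicit threshold, the eavesdropper recovers every critical packet. It can then reproduce the user's estimates exactly, with delay. A sufficient condition is also given for vector sensors.
3. Algebraic weights never permit complete recovery. For integer weights, the lower bound we obtain is independent of the weight.

Lattice codes generated by real filters [7] and anytime erasure codes [8] are related constructions, designed to help a receiver. Mathematically, the closest results concern Bernoulli convolutions and self-similar measures [9]–[11]. There, entropy is compared with the logarithm of a scaling factor, and algebraic relations can cause a loss of entropy [12]. We borrow from this theory the covering of exceptional parameters by near-zeros of power series and their derivatives. Its dimension formulas do not directly apply, because our digits are unbounded, dependent, and change with the weight. We also use sequential random binning [13].

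Section II states the model and the problem. Section III contains the results and proofs. Section IV treats the three-tank example, and Section V concludes.

*Notations:* $H$, $h$ and $I(\cdot\,;\cdot)$ denote entropy, differential entropy and mutual information, in nats. $\|\cdot\|$ is the Euclidean or spectral norm. For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semidefinite. "Almost every weight" refers to Lebesgue measure.

## II. Problem Statement

### A. Multi-Sensor System and Channels

Consider, for $k\ge0$ and $i=1,\dots,M$,

$$x_{k+1}=Ax_k+u_k+w_{k+1},\qquad y_{i,k}=C_ix_k+v_{i,k},\tag{1}$$

where $x_k\in\mathbb R^{d_x}$, $y_{i,k}\in\mathbb R$, and $u_k$ is a known deterministic input. The Gaussian initial state and the noises $w_k\sim\mathcal N(0,Q)$ and $v_{i,k}\sim\mathcal N(0,R_i)$ are mutually independent, with $R_i>0$. We assume that $(A,Q^{1/2})$ is stabilizable. This holds if $A$ is Schur stable or $Q>0$.

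The variables $\gamma_{i,k},\gamma^e_{i,k}\in\{0,1\}$ indicate reception by the user and by the eavesdropper. These *outcomes* are i.i.d. over time and independent of the plant. They may be dependent within a time slot. Assume that

$$p_i=\Pr\{\gamma^e_{i,k}=1\}>0,\qquad q_i=\Pr\{\gamma_{i,k}=1,\ \gamma^e_{i,k}=0\}>0 .$$

A slot of sensor $i$ is called *intercepted* in the first event, *critical* in the second, and *delivered* in either.

### B. Encoding-Decoding-Based PPM

In [4], sensor $i$ has a weight $a_i>1$, a quantization step $\delta_i$ and a scale $s$. We choose units so that $R_i=1$. The effective step is then $\eta_i=|s|\delta_i/\sqrt{R_i}$ in terms of the original parameters, and we put $\eta=\max_i\eta_i$. The mechanism becomes

$$\begin{aligned}
m_{i,k}&=\left\lfloor (y_{i,k}-r_{i,k})/\eta_i+\theta_{i,k}\right\rfloor,\\
\bar y_{i,k}&=r_{i,k}+\eta_im_{i,k},\\
r_{i,k+1}&=a_i\,(r_{i,k}+\gamma_{i,k}\eta_im_{i,k}).
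\end{aligned}\tag{2}$$

The integer $m_{i,k}$ is the packet and $\bar y_{i,k}$ is its decoded value. The private dithers $\theta_{i,k}$ are independent and uniform on $[0,1)$, and $r_{i,0}$ is any public constant. If the user last received a packet at time $t<k$, then $r_{i,k}=a_i^{k-t}\bar y_{i,t}$.

Let $e_{i,k}=\bar y_{i,k}-y_{i,k}$. Given the plant signals, the outcomes and the earlier dithers, $e_{i,k}$ has mean zero and lies in an interval of length $\eta_i$. Hence, given the outcomes and $x_0$, any finite vector $\mathbf e$ of these errors is uncorrelated with the measurements. By Hoeffding's lemma it also satisfies

$$\operatorname{Cov}(\mathbf e)\le\tfrac{\eta^2}{4}I,\qquad \mathbb E\exp(\lambda^\top\mathbf e)\le\exp(\eta^2\|\lambda\|^2/8).\tag{3}$$

### C. Problem

As in [2], the eavesdropper knows the model, the encoder and the acknowledgments. Its information $\mathcal J_n$ consists of the outcomes and intercepted packets of the slots $k<n$. A bold symbol with index $n$ stacks a quantity over all delivered pairs $(i,k)$ with $k<n$, in time order.

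**Definition 1.** The *equivocation* at time $n$ is $H_n=H(\mathbf m_n\mid\mathcal J_n)$. The eavesdropper achieves *exact recovery* if, almost surely, the maximum a posteriori estimate of each critical packet given $\mathcal J_n$ is correct for all sufficiently large $n$.

By martingale convergence, exact recovery holds if and only if every critical packet is almost surely a function of $\mathcal J_\infty$.

**Problem 1.** Determine the growth rate of $H_n$ as a function of $a=(a_1,\dots,a_M)$, and find conditions for exact recovery.

## III. Main Results

We first attach a Gaussian rate to each subset of sensors. We then bound the equivocation from below and above by these rates, and finally examine algebraic weights.

### A. The Gaussian Rate of a Sensor Subset

Let $y^\circ$ be the output of (1) with zero initial state and zero input. Given the outcomes, let $\Sigma_n\ge I$ be the covariance of $\mathbf y_n^\circ$. Define

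$$\mathcal I=\sup_k\tfrac12\ln\det\operatorname{Cov}(y_k^\circ\mid y^\circ_0,\dots,y^\circ_{k-1}),$$

where $y_k^\circ$ contains all $M$ outputs. This constant is finite, since the Cayley–Hamilton theorem predicts $y^\circ_k$ from the preceding $d_x$ outputs with bounded error variance. The outputs of $n$ slots carry at most $n\mathcal I$ nats about the state trajectory.

Fix $n$ and a sensor $i$. Let $t_1<\dots<t_{J_i}$ be its critical slots before $n$, and put $t_{J_i+1}=n$. Let $\ell_j$ be its last delivered slot in the *episode* $[t_j,t_{j+1})$.

The vector $g_{i,j}$ has entry $a_i^{k-t_j}$ at each delivered pair $(i,k)$ of this episode and is zero elsewhere. Its rescaling $\hat g_{i,j}=a_i^{t_j-\ell_j}g_{i,j}$ satisfies

$$1\le\|\hat g_{i,j}\|^2\le(1-a_i^{-2})^{-1}.\tag{4}$$

Adding a multiple of $g_{i,j}$ to the decoded values changes no intercepted packet before $n$.

For $\mathcal T\subseteq\{1,\dots,M\}$, let $G=G_{\mathcal T,n}(a)$ have the $J=\sum_{i\in\mathcal T}J_i$ columns $\eta_ig_{i,j}$, $i\in\mathcal T$. Set

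$$\phi_{\mathcal T,n}(a)=\tfrac J2\ln(2\pi\mathrm e)-\tfrac12\ln\det(G^\top\Sigma_n^{-1}G),\tag{5}$$

with value zero if $J=0$.

**Lemma 1.** For every $a\in(1,\infty)^M$, the ratio $\phi_{\mathcal T,n}(a)/n$ converges almost surely and in mean to a constant

$$\Phi_{\mathcal T}(a)=\sum_{i\in\mathcal T}\Big[q_i\ln\frac{\sqrt{2\pi\mathrm e}}{\eta_i}-\frac{p_i}{p_i+q_i}\ln a_i-\vartheta_i\Big]+\mathcal I_{\mathcal T}.\tag{6}$$

The terms $\vartheta_i$ and $\mathcal I_{\mathcal T}$ do not depend on the steps, and

$$0\le\vartheta_i\le-\tfrac{q_i}2\ln(1-a_i^{-2}),\qquad 0\le\mathcal I_{\mathcal T}\le\mathcal I .$$

*Proof:* The columns of $G$ have disjoint supports. Let $B$ contain the normalized columns, and let $[B\ B_\perp]$ be orthogonal. Then

$$\phi_{\mathcal T,n}=\sum_{i,j}\ln\frac{\sqrt{2\pi\mathrm e}}{\eta_i\|g_{i,j}\|}-\frac12\ln\det(B^\top\Sigma_n^{-1}B).\tag{7}$$

Complete episodes are i.i.d. and occur at rate $q_i$, with $\mathbb E(\ell_j-t_j)=1/q_i-1/(p_i+q_i)$. The law of large numbers and (4) give the sum in (6), where $\vartheta_i=q_i\mathbb E\ln\|\hat g_{i,j}\|$ for a complete episode.

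By the Schur complement formula, the last term of (7) equals

$$\tfrac12\ln\det\Sigma_n-\tfrac12\ln\det(B_\perp^\top\Sigma_nB_\perp)=I(x;\mathbf y_n^\circ)-I(x;B_\perp^\top\mathbf y_n^\circ).$$

This lies in $[0,n\mathcal I]$. It remains to show that both informations have a rate.

Let $\mathcal V_{l,n}$ be the space of vectors on the delivered pairs in $[l,n)$ with two properties. They vanish for sensors outside $\mathcal T$. For $i\in\mathcal T$, they are proportional to $a_i^k$ on each interval obtained by cutting $[l,n)$ just before the critical slots.

Let $Y_{l,n}$ be the projection of the delivered measurements onto $\mathcal V_{l,n}^\perp$. For fixed outcomes, put $X_{l,n}=I(x;Y_{l,n}\mid x_l)$. Since $\mathcal V_{0,n}\subseteq\mathcal V_{0,l}\oplus\mathcal V_{l,n}$,

$$X_{0,n}\ge I(x;Y_{0,l},Y_{l,n}\mid x_0)\ge X_{0,l}+X_{l,n}.$$

The second inequality uses $h(Y_{l,n}\mid Y_{0,l},x_0)\ge h(Y_{l,n}\mid x_l)$. The family is stationary and superadditive over an i.i.d. sequence, and $0\le X_{0,n}\le n\mathcal I$. By Kingman's theorem [14], $X_{0,n}/n$ therefore has an almost surely constant limit.

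The vector $B_\perp^\top\mathbf y_n^\circ$ adds to this projection only observations made before the first critical slots. These contribute an amount bounded in $n$. The case $\mathcal T=\emptyset$ handles $I(x;\mathbf y_n^\circ)$. Finally, (7) shows that $\phi_{\mathcal T,n}/n$ is uniformly bounded, which gives convergence in mean. ∎

### B. Confidentiality Analysis: A Lower Bound for Every Weight

Maxima over $\mathcal T$ below include the empty set, for which $\Phi_\emptyset=0$.

**Theorem 1.** For every $a\in(1,\infty)^M$,

$$\liminf_{n\to\infty}\frac{H_n}n\ge\max_{\mathcal T}\Phi_{\mathcal T}(a)-\frac M2\ln\Big(1+\frac{\eta^2}3\Big).$$

*Proof:* Condition on the outcomes and on $x_0$, and omit the index $n$. Let $\Lambda$ be the diagonal matrix of steps. By (2), $\Lambda\mathbf m=L\bar{\mathbf y}+\text{const}$, where $L$ is unit lower triangular. The dithers are independent of $\mathbf y$, and together with $\mathbf m$ they confine $\mathbf y$ to a box of volume $\det\Lambda$. Thus

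$$H(\mathbf m)\ge h(\mathbf y)-\ln\det\Lambda=h(L\mathbf y)-\ln\det\Lambda.\tag{8}$$

Let $E$ index the critical slots of sensors in $\mathcal T$, and let $W$ index the other delivered pairs. Let $\nu$ be an independent vector that vanishes on $E$ and has independent entries uniform on $[-\eta_i/2,\eta_i/2)$ on $W$.

The block $L_{WW}$ is unit lower triangular. Hence the rows $L_W$ give a vector $L_W(\bar{\mathbf y}+\nu)$ from which $\mathbf m_W$ can be found by successive rounding. Its differential entropy is therefore $H(\mathbf m_W)+\ln\det\Lambda_W$.

By (3), $\operatorname{Cov}(\bar{\mathbf y}+\nu)\le(1+\eta^2/3)\Sigma_n$. The Gaussian maximum entropy bound yields

$$H(\mathbf m_W)+\ln\det\Lambda_W\le h(L_W\mathbf y)+\tfrac{Mn}2\ln(1+\eta^2/3).$$

Subtracting from (8), we obtain

$$H(\mathbf m_E\mid\mathbf m_W)\ge h(\Lambda_E^{-1}L_E\mathbf y\mid L_W\mathbf y)-\tfrac{Mn}2\ln(1+\eta^2/3).$$

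The conditional precision matrix on the right is $\tilde G^\top\Sigma_n^{-1}\tilde G$, where $\tilde G$ consists of the $E$-columns of $L^{-1}\Lambda$. The column for $(i,t_j)$ has entries $\eta_ia_i^{k-t_j}$ at all delivered $k\ge t_j$ of sensor $i$. So $\tilde G$ is $G$ times a unit triangular matrix, and the conditional differential entropy equals $\phi_{\mathcal T,n}(a)$.

All intercepted packets belong to $\mathbf m_W$. Taking expectations and applying Lemma 1 completes the proof. ∎

### C. Eavesdropper's Performance for Almost Every Weight

Put

$$\kappa(a)=\max_i\frac{\eta_i}{2\sqrt{a_i^2-1}},\qquad \varepsilon_{\mathcal T}(a)=\Big(\sum_{i\in\mathcal T}q_i\Big)\ln\big(1+\eta+\kappa(a)\big).$$

Let $\mathcal O_i$ be the observability matrix of $(A,C_i)$. The next lemma shows that the eavesdropper can track the observable state with an error bounded in probability, even for an unstable plant.

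**Lemma 2.** If $a_i$ is not an eigenvalue of $A$, there are $c\in(0,1]$ and $\mathcal J_{k+1}$-measurable estimates $\hat o_{i,k}$ such that $\sup_k\mathbb E\|\mathcal O_ix_k-\hat o_{i,k}\|^c<\infty$.

*Proof:* From (2),

$$\bar y_{i,k+1}-a_i\bar y_{i,k}=\eta_i\big[m_{i,k+1}-a_i(1-\gamma_{i,k})m_{i,k}\big].$$

A run of $d_x+1$ intercepted slots starting at $\tau$ thus reveals $\mathcal O_i(A-a_iI)x_\tau$, up to known input terms and an error of bounded mean norm. The space $\ker\mathcal O_i$ is $A$-invariant and $A-a_iI$ is invertible, so $\mathcal O_i(A-a_iI)$ has the same kernel as $\mathcal O_i$. A fixed linear map therefore estimates $\mathcal O_ix_\tau$.

Propagate this estimate from the latest complete run, using a matrix $\hat A$ with $\mathcal O_iA=\hat A\mathcal O_i$. If there is no such run, start from the prior mean at $\tau=0$. Given the outcomes, the mean norm of the error is at most $c_1^{k-\tau+1}$ for some $c_1>1$. The age $k-\tau$ has a geometric tail, uniformly in $k$. Jensen's inequality gives the claim for small $c$. ∎

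We now describe the possible incorrect guesses. A *pattern* of length $D\le\infty$ is an integer array $\Delta=(\Delta_{i,k})_{k<D}$ that vanishes outside the critical slots. Suppose two packet sequences have the same initial references and differ by $\Delta$ on the delivered slots. By (2), their decoded values on those slots differ by

$$d_{i,k}=\eta_i\sum_{l\le k}a_i^{k-l}\Delta_{i,l}.\tag{9}$$

Fix a half-open cube $\Omega$ with closure in $(1,\infty)^M$. At level $n$, divide it into $2^{M\lceil\sqrt n\rceil}$ congruent cells. For each $\mathcal T$ and each cell, choose a minimizer $b$ of $\phi_{\mathcal T,n}$ on the closure of the cell. This choice depends only on the outcomes. For $a$ in the cell, let $\Pi_{\mathcal T,n}$ be the orthogonal projector onto the range of $\Sigma_n^{-1/2}G_{\mathcal T,n}(b)$.

Fix also $\rho\ge0$, and let $N_k$ be i.i.d. Poisson variables of mean $\rho/\ln2$, independent of the system. Given these variables and the system, declare each nonzero pattern of length $k+1$ *open*, independently, with probability $2^{-N_k}$. This will model side information of rate $\rho$. For $\rho=0$, all such patterns are open.

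For an integer $K\ge1$, a pattern is *$K$-admissible for $a$* if:

- **(A1)** $|d_{i,k}|\le(k+2)^K$ at every delivered pair.
- **(A2)** For every $\mathcal T$ and every finite $n$ with $1\le n\le D$,
$$\|\Pi_{\mathcal T,n}\Sigma_n^{-1/2}(\mathbf y_n^\circ+\mathbf d_n)\|\le(1+\eta)\sqrt J+Kn^{1/4}.$$
- **(A3)** Each of its nonzero finite prefixes is open.

Admissibility involves neither the references nor the actual packets. We can therefore vary $a$ while keeping all its random data fixed.

**Lemma 3.** Fix $K$ and $\mathcal T\ne\emptyset$. Consider the patterns of length $n$, supported on sensors in $\mathcal T$, that satisfy (A1) and (A2) for at least one $a$ in a given level-$n$ cell. Almost surely, uniformly over the cells, their number is at most

$$\exp\{\phi_{\mathcal T,n}(b)+n\varepsilon_{\mathcal T}(b)+o(n)\}\prod_{i\in\mathcal T}b_i^n .$$

*Proof:* Almost surely $J_i/n\to q_i$, so assume $J_i\ge1$. Take such a pattern and a corresponding $a$. For a sensor $i\in\mathcal T$, put $\zeta_j=d_{i,\ell_j}$. Its part of $\mathbf d_n$ is $\sum_j\zeta_j\hat g_{i,j}(a)$, and (9) gives

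$$\zeta_j=a_i^{\ell_j-\ell_{J_i}}\zeta_{J_i}-\eta_i\sum_{j'>j}a_i^{\ell_j-t_{j'}}\Delta_{i,t_{j'}}.\tag{10}$$

For $j\ge2$, condition (A1) implies

$$\eta_i|\Delta_{i,t_j}|=|d_{i,t_j}-a_i^{t_j-\ell_{j-1}}\zeta_{j-1}|\le2(t_j+2)^Ka_i^{t_j-\ell_{j-1}}.\tag{11}$$

Thus each term in (10) has magnitude at most $2(n+1)^K$.

Define $\zeta_j^*$ by (10), with $a_i$ replaced by $b_i$ and $\zeta_{J_i}$ replaced by $\lfloor\zeta_{J_i}\rfloor$. Changing the weight multiplies each term of (10), and each entry of $\hat g_{i,j}$, by $1+O(n2^{-\sqrt n})$. Rounding changes the $j$-th coordinate by at most $b_i^{\ell_j-\ell_{J_i}}$. Stack the coordinates of all sensors in $\mathcal T$, and let $\hat G$ have the columns $\hat g_{i,j}(b)$. Then

$$\|\hat G\zeta^*-\mathbf d_n\|=O(1).\tag{12}$$

The points $\zeta^*$ lie in a lattice with a triangular basis. Its diagonal entries have magnitude $\eta_ib_i^{\ell_j-t_{j+1}}$ for $j<J_i$, and $1$ for $j=J_i$. Boxes with these side lengths, centered at the lattice points, have disjoint interiors. A lattice point determines the pattern except for the entries $\Delta_{i,t_1}=d_{i,t_1}/\eta_i$, which take polynomially many values.

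By (4), moving from the center within a box changes $\hat G\zeta^*$ by at most $\kappa(b)\sqrt J+O(1)$. Since $\Sigma_n\ge I$, conditions (A2) and (12) place all relevant boxes in the ellipsoid

$$\Big\{\xi\in\mathbb R^J:\ \|\Sigma_n^{-1/2}\hat G\xi+\Pi_{\mathcal T,n}\Sigma_n^{-1/2}\mathbf y_n^\circ\|\le(1+\eta+\kappa(b))\sqrt J+O(n^{1/4})\Big\}.$$

A ball of radius $\sqrt J$ in $\mathbb R^J$ has volume at most $(2\pi\mathrm e)^{J/2}$. By (5), the volume of this ellipsoid is at most

$$\exp\{\phi_{\mathcal T,n}(b)+n\varepsilon_{\mathcal T}(b)+o(n)\}\prod_{i,j}\eta_ib_i^{\ell_j-t_j}.$$

After division by the volume of a box, the product for sensor $i$ telescopes to $\eta_ib_i^{\ell_{J_i}-t_1}\le\eta_ib_i^n$. ∎

**Lemma 4.** For almost every $a\in\Omega$ such that $\Phi_{\mathcal T}(a)+\varepsilon_{\mathcal T}(a)<\rho$ for all $\mathcal T\neq\emptyset$, the following holds almost surely. For every $K$, the only infinite $K$-admissible pattern is zero.

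*Proof:* For a pattern, write $F_{i,n}(z)=\sum_{k<n}\Delta_{i,k}z^{-k}$. Fix $K$, a nonempty $\mathcal T$, a rational $\epsilon>0$, and integers $\mu_i\ge0$ for $i\in\mathcal T$. Call a level-$n$ cell *good* if

$$\phi_{\mathcal T,n}(b)+n\varepsilon_{\mathcal T}(b)\le n(\rho-2\epsilon).$$

In each good cell, retain the patterns counted in Lemma 3 that satisfy (A3), have a nonzero entry before slot $\sqrt n$, and obey $|F_{i,n}^{(\mu_i+1)}(a_i)|\ge1/n$ throughout the cell for all $i\in\mathcal T$. Let $\mathcal B_n$ be the union, over good cells and retained patterns, of the sets

$$\big\{a\text{ in the cell}:\ |F_{i,n}^{(\mu_i)}(a_i)|\le\mathrm e^{\epsilon n/M}b_i^{-n}\ \text{ for all }i\in\mathcal T\big\}.\tag{13}$$

By the derivative bound, each set (13) has measure at most $\mathrm e^{\epsilon n+o(n)}\prod_{i\in\mathcal T}b_i^{-n}$. Given the outcomes, $y^\circ$ and $(N_k)$, a pattern that starts before $\sqrt n$ satisfies (A3) with probability at most

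$$\prod_{\sqrt n\le k<n}2^{-N_k}=\mathrm e^{-\rho n+o(n)}.$$

There are $\mathrm e^{o(n)}$ cells. By Lemma 3, the conditional expected measure of $\mathcal B_n$ is at most $\mathrm e^{-\epsilon n+o(n)}$, which is summable.

The Borel–Cantelli lemma and Fubini's theorem now show that almost every $a$ lies, almost surely, in only finitely many $\mathcal B_n$. This holds simultaneously for the countably many choices of $K,\mathcal T,\epsilon,(\mu_i)$.

Take such an $a$ satisfying the hypothesis. Suppose that $\Delta\ne0$ is infinite and $K$-admissible, and let $\mathcal T$ be the set of sensors on which it is nonzero. Almost surely $t_j-t_{j-1}=o(t_j)$, so (11) gives $|\Delta_{i,k}|\le\mathrm e^{o(k)}$. For $i\in\mathcal T$, the series

$$F_i(z)=\sum_{k\ge0}\Delta_{i,k}z^{-k}$$

is therefore analytic on $|z|>1$ and not identically zero. Dividing (9) by $a_i^k$ and using (A1) gives $F_i(a_i)=0$. This zero has finite order, so for some $\mu_i\ge0$,

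$$F_i^{(\mu_i)}(a_i)=0,\qquad F_i^{(\mu_i+1)}(a_i)\ne0 .$$

Estimating the tail of the series gives $|F_{i,n}^{(\mu_i)}(a_i)|\le\mathrm e^{o(n)}a_i^{-n}$, and $(b_i/a_i)^n\to1$. By locally uniform convergence, $|F_{i,n}^{(\mu_i+1)}|\ge1/n$ on the cell of $a$ for all large $n$. That cell is eventually good for some rational $\epsilon$, by Lemma 1, the minimality of $b$ and the continuity of $\varepsilon_{\mathcal T}$. Hence $a\in\mathcal B_n$ for all large $n$, a contradiction. ∎

**Theorem 2.** For almost every $a\in(1,\infty)^M$:

(i) The equivocation satisfies
$$\limsup_{n\to\infty}\frac{H_n}n\le\max_{\mathcal T}\big[\Phi_{\mathcal T}(a)+\varepsilon_{\mathcal T}(a)\big].$$

(ii) If $\Phi_{\mathcal T}(a)+\varepsilon_{\mathcal T}(a)<0$ for every nonempty $\mathcal T$, the eavesdropper achieves exact recovery.

*Proof:* Cover $(1,\infty)^M$ by countably many cubes $\Omega$. Discard the null sets of Lemma 4 for all rational $\rho\ge0$, and discard every $a$ with a coordinate that is an eigenvalue of $A$. Fix a remaining $a$ and a rational $\rho\ge0$ that exceeds $\Phi_{\mathcal T}+\varepsilon_{\mathcal T}$ for every nonempty $\mathcal T$.

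*Step 1: side information and a second copy.* For each $k$, let an independent public table assign $N_k$ independent fair bits to every possible value of $\mathbf m_{k+1}$. Give the eavesdropper the label of the true value.

Let $\mathcal F_{t,D}$ consist of all outcomes and tables, the vector $\mathbf m_t$, and the intercepted packets and labels of the slots before $t+D$. Draw a second, primed copy of the system, conditionally independent of the first given $\mathcal F_{t,D}$ and with the same conditional law.

The copies have equal references at time $t$. With time counted from $t$, their delivered packets differ by a pattern $\Delta$ of length $D$. Let $y^\circ$ now be the response of the first copy to its noises, restarted from zero at time $t$. Call a nonzero pattern open if adding it to the true packets preserves the label of its last slot.

These shifted data have the law assumed in Lemma 4, for every $t$. The pattern $\Delta$ satisfies (A3), because the copies share their labels.

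*Step 2: admissibility.* We show that (A1) or (A2) fails with probability at most $\pi_K$, where $\pi_K\to0$ as $K\to\infty$, uniformly in $t$ and $D$.

Both copies share the estimates of Lemma 2 before time $t+D$. The decoded differences therefore have uniformly bounded $c$-th moments at delivered slots, as do the vectors $\mathcal O_i(x_t'-x_t)$. By Markov's inequality, (A1) fails with probability $O\big(\sum_k(k+2)^{-Kc}\big)$.

For (A2), put $\xi=x_t'-x_t$, and let $\mathbf f_n$ stack the free response $C_iA^k\xi$. Then

$$\mathbf y_n^\circ+\mathbf d_n=\mathbf y_n'^{\circ}+\mathbf e_n'-\mathbf e_n+\mathbf f_n.\tag{14}$$

We use the following consequence of the tail inequality in [15]. Suppose that $\mathbb E\exp(\lambda^\top Z)\le\exp(\sigma^2\|\lambda\|^2/2)$ for all $\lambda$, and that $\Gamma$ has norm at most one and rank at most $J$. Then

$$\Pr\{\|\Gamma Z\|>\sigma(\sqrt J+z)\}\le\mathrm e^{-z^2/2},\qquad z>0.$$

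Given the outcomes, apply this with $z=Kn^{1/4}/(2+2\eta)$. For the standard Gaussian vector $\Sigma_n^{-1/2}\mathbf y_n'^\circ$, take $\Gamma=\Pi_{\mathcal T,n}$ and $\sigma=1$. For $\mathbf e_n$ and $\mathbf e_n'$, take $\Gamma=\Pi_{\mathcal T,n}\Sigma_n^{-1/2}$ and $\sigma=\eta/2$, by (3). The first three terms of (14) then contribute at most $(1+\eta)\sqrt J+Kn^{1/4}/2$. The failure probabilities, summed over $n$ and $\mathcal T$, tend to zero as $K\to\infty$.

For the last term, choose $S$ such that $A_S=A+Q^{1/2}S$ is Schur stable. The sequence $(A^k-A_S^k)\xi$ is the zero-initial-state response to the standardized process noises $-SA_S^k\xi$. Adding the measurement noises $C_iA_S^k\xi$ produces $\mathbf f_n$. These noises have total energy $O(\|\xi\|^2)$, so $\|\Sigma_n^{-1/2}\mathbf f_n\|=O(\|\xi\|)$ uniformly in $n$. The unobservable part of $\xi$ does not affect $\mathbf f_n$, whence

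$$\sup_n\|\Sigma_n^{-1/2}\mathbf f_n\|\le c_2\sum_i\|\mathcal O_i\xi\|$$

for a constant $c_2$. This exceeds $K/2$ with probability $O(K^{-c})$, which proves the claim.

*Step 3: a uniform error bound.* Condition (A1) allows only finitely many patterns of each length, and admissibility passes to prefixes. If admissible patterns that are nonzero at slot $0$ exist for every length, König's lemma gives an infinite one. By Lemma 4, the probability that one of length $D$ exists thus tends to zero. Letting $D\to\infty$ and then $K\to\infty$ gives

$$\alpha_D:=\sup_t\Pr\{\text{the copies differ in a delivered packet of slot }t\}\longrightarrow0.\tag{15}$$

For (ii), take $\rho=0$, so that there are no labels. By (15), the delivered packets of slot $t$ are almost surely a function of $\mathbf m_t$ and $\mathcal J_\infty$. Induction on $t$ proves exact recovery.

*Step 4: entropy.* Let $\hat y_{i,t}$ be the first entry of $\hat o_{i,t}$. Define $V_t\in\mathbb Z^M$ by

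$$V_{i,t}=m_{i,t}-\lfloor(\hat y_{i,t}-r_{i,t})/\eta_i\rfloor$$

for delivered pairs, and by zero otherwise. Given $\mathcal F_{t,1}$, this vector is equivalent to the delivered packets of slot $t$. By Lemma 2, $\sup_t\mathbb E\|V_t\|^c<\infty$.

Compare its law with a distribution proportional to $(1+\|v\|)^{-M-1}$. Gibbs' inequality shows that $\sup_tH(V_t)<\infty$. Applied on the event $\|V_t\|>U$, it also shows that $H(V_t\mathbf 1_{\{\|V_t\|>U\}})\to0$ as $U\to\infty$, uniformly in $t$. The remaining part of $V_t$ has a finite alphabet, so Fano's inequality and (15) give

$$\omega_D:=\sup_tH(V_t\mid\mathcal F_{t,D})\longrightarrow0 .$$

The tables and the later outcomes are independent of $(\mathbf m_n,\mathcal J_n)$. Given the tables, the first $n$ labels carry at most $\rho n$ nats. The chain rule yields $H_n\le\rho n+\omega_Dn+O(D)$. Divide by $n$, let $n\to\infty$ and then $D\to\infty$, and take the infimum over $\rho$. This proves (i). ∎

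For almost every weight vector bounded away from one, Theorems 1 and 2 place both the lower and upper limits of $H_n/n$ within $O(\eta)$ of $\max_{\mathcal T}\Phi_{\mathcal T}(a)$. The following corollary makes the transition explicit. Let $\mathcal I^{(i)}$ be the constant $\mathcal I$ for sensor $i$ alone, and put

$$\beta_i=q_i(p_i+q_i)/p_i .$$

**Corollary 1.** (a) For almost every $a_i>1$ satisfying

$$\frac{p_i}{p_i+q_i}\ln a_i>q_i\ln\Big[\sqrt{2\pi\mathrm e}\Big(\frac1{\eta_i}+1+\frac1{2\sqrt{a_i^2-1}}\Big)\Big]+\mathcal I^{(i)},\tag{16}$$

the eavesdropper recovers every critical packet of sensor $i$ from that sensor's record alone, and the equivocation rate of those packets is zero. For $\eta_i\le1$, condition (16) holds whenever $a_i\ge\bar c_i\eta_i^{-\beta_i}$, with $\bar c_i$ independent of the steps.

(b) If $M\eta^2\le6q_i$ and $\sqrt2\le a_i\le\eta_i^{-\beta_i}$ for some $i$, then $\liminf_nH_n/n>0$.

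*Proof:* For (a), apply Theorem 2 to sensor $i$ alone and bound $\Phi_{\{i\}}$ by (6). If $\eta_i\le1$ and $a_i\ge\sqrt2$, the inner parenthesis in (16) is at most $3/\eta_i$, which gives $\bar c_i$. For (b), equation (6) gives $\Phi_{\{i\}}\ge q_i\ln\sqrt{\pi\mathrm e}>q_i$. The correction in Theorem 1 is at most $M\eta^2/6\le q_i$. ∎

The vector sensors of [4] quantize each component separately with a common weight. Equal weights form a null set, so Theorem 2 does not apply to the components jointly. Corollary 1(a) does apply to each component, and it gives exact recovery for almost every common weight that satisfies (16) for all of them.

### D. Confidentiality Analysis for Algebraic Weights

The words "almost every" cannot be removed from Theorem 2.

**Theorem 3.** If some $a_i$ is algebraic, then $\liminf_nH(\mathbf m_n\mid\mathcal J_\infty)/n>0$, so exact recovery fails. If $a_i$ is an integer, then for every $n\ge1$,

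$$\frac1nH(\mathbf m_n\mid\mathcal J_\infty)\ge\frac{q_i^2}{p_i+q_i}\ln\frac{\sqrt{2\pi\mathrm e}}{\eta_i}.\tag{17}$$

*Proof:* Given the state trajectory and the outcomes, the sensors are independent. The conditional probability of $m_{i,k}$, given also the earlier packets, is $\psi(\bar y_{i,k}-C_ix_k)$, where

$$\psi(z)=\mathbb E\max\{0,\,1-|z-v|/\eta_i\},\qquad v\sim\mathcal N(0,1).$$

This function is continuous and strictly positive.

Let $f_0a_i^l+\dots+f_l=0$, where $f=(f_0,\dots,f_l)$ is an integer vector and $f_0\ne0$. Divide $[0,n)$ into blocks of length $l+1$, ignoring any remainder. Call a block *hidden* if all its slots are critical for sensor $i$. By (9), adding $f$ to the packets of a hidden block shifts its decoded values by fixed amounts and preserves all references after the block.

Reveal the state trajectory, the outcomes, and every packet outside the hidden blocks of sensor $i$. Reveal also the packet vector of each hidden block modulo $\mathbb Zf$. This information contains $\mathcal J_\infty$ and determines the references at the block boundaries. The posterior law therefore factors over the hidden blocks.

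Suppose that $|v_{i,k}|\le1$ throughout a hidden block. Then $|\bar y_{i,k}-C_ix_k|\le1+\eta_i$ there. The likelihood ratio between the true vector plus $f$ and the true vector is thus at least a constant $c_3>0$. The true vector has posterior probability at most $1/(1+c_3)$. Consequently,

$$H(\mathbf m_n\mid\mathcal J_\infty)\ge\Big\lfloor\frac n{l+1}\Big\rfloor\big(q_i\Pr\{|v|\le1\}\big)^{l+1}\ln(1+c_3).$$

If $a_i$ is an integer, then $r_{i,k}\in a_i^kr_{i,0}+\eta_i\mathbb Z$. The value $\bar y_{i,k}$ depends only on $y_{i,k}$ and $\theta_{i,k}$. Given the state trajectory, these values are independent. Each has entropy at least $\ln(\sqrt{2\pi\mathrm e}/\eta_i)$, by the argument for (8).

If slot $k$ is critical and the next delivered slot is also critical, then $\bar y_{i,k}$ enters no intercepted packet. This event has probability $q_i^2/(p_i+q_i)$. Conditioning on all other decoded values proves (17). ∎

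## IV. Numerical Example

We evaluate the bounds for the three-tank system of [4], taking the authorized and wiretap channels to be independent. Each of its three sensors measures two state components, with independent noises of variance $10^{-4}$ and $s=1$. The plant matrix is

$$A=\begin{bmatrix}0.9889&0.0001&0.0110\\0.0001&0.9774&0.0119\\0.0110&0.0119&0.9770\end{bmatrix},$$

and the process noise entering the state has covariance at most $4.2\times10^{-7}I$.

For $z=(1,\,0.47,\,0.8)^\top$, we have $Az\le0.998z$ entrywise. Since $A$ is symmetric and nonnegative, $\|A\|\le0.998$. Each noise-driven state component thus has variance at most $1.06\times10^{-4}$. For every measured component, $\mathcal I^{(i)}\le\frac12\ln2.06<0.37$.

The finest step used in [4] is $\delta_i=0.001$, which gives $\eta_i=0.1$. At this step and $a_i=3$, condition (16) reads as follows.

| Sensor | User's reception probability | $p_i$ | $q_i$ | Left side, at least | Right side, at most |
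|---|---|---|---|---|---|
| 1 | 0.90 | 0.90 | 0.0900 | 0.99 | 0.72 |
| 2 | 0.95 | 0.85 | 0.1425 | 0.94 | 0.92 |
| 3 | 0.85 | 0.95 | 0.0425 | 1.05 | 0.54 |

The inequality persists when $a_i$ or $\delta_i$ increases. Hence, for any fixed steps $\delta_i\ge0.001$ and almost every $a\in[3,\infty)^3$, the eavesdropper recovers everything that the user receives.

The simulations in [4] use the integers $5$ and $10$ as weights above one. With $a_2=5$ and $\delta_2=0.01$, inequality (17) guarantees at least $0.029$ nats of equivocation per slot. Yet almost every small perturbation of $a=(5,5,5)$ permits exact recovery.

## V. Conclusions

For the model of Section II, the eavesdropper's equivocation rate has been determined for almost every weight vector, up to an error that vanishes with the quantization step. Almost all sufficiently large weights turn the PPM into an erasure-correcting code for the eavesdropper, while algebraic weights always leave positive equivocation. Increasing the weight to accelerate the divergence of a naive decoder can therefore remove the protection that packet dropouts provided.

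The results assume exact arithmetic and give no bound on decoding delay or complexity. The exceptional set of weights is not fully identified. For transcendental weights below the threshold, Theorem 1 bounds the uncertainty at the current time, but it does not exclude recovery of individual packets with growing delay.
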